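\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\fl}{fl}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\sffamily Monotone Operators with the Smallest Enlargements}
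\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
On $\RR^n$, a maximally monotone operator that equals its enlargements is
affine and skew. We determine how small the enlargements of the remaining
operators can be. After a non-enlargeable factor is split off, the graph
contains no line with a direction $(u,u^*)$ such that $\scal{u}{u^*}=0$.
For such an operator on $\RR^n$, we prove that the graph of the
$\ve$-enlargement has volume at least
$(1/n!-o(1))\,\ve^n\log^n(1/\ve)$ in every sufficiently large ball.
Up to the natural affine symmetries, only the normal cone operator of the
orthant attains this bound in all large balls. The coefficient of
$\ve^n\log^n(1/\ve)$ stays bounded as the ball grows if and only if the
graph is a finite union of skew polyhedra, and it is then a fixed multiple
of the number of flags of the graph. For subdifferentials, the same results
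hold for the $\ve$-subdifferential. We also prove an upper bound of order
$\ve^{n/2}$, valid for every maximally monotone operator on $\RR^n$ over
every product of two sets of finite measure.
\end{abstract}

\section{Introduction}

The $\ve$-enlargement $A_\ve$ of a maximally monotone operator $A$ collects
the pairs that violate monotonicity with the graph of $A$ by at most $\ve$;
see \cite{BIS,BS}. It plays for general monotone operators the role that
the $\ve$-subdifferential \cite{BR} plays for convex functions, and it
supplies a standard notion of approximate solution for monotone inclusions.

The operators for which $A_\ve=A$ were studied by Burachik and Iusem
\cite{BI}, by Svaiter \cite{Sv}, and by Borwein, Burachik and Yao
\cite{BBY}. On $\RR^n$ they are the translates of the maximally monotone
skew linear relations. The paper \cite{BBY} also computes the enlargements
of linear operators and of normal cone operators, and these turn out to
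have very different sizes. On the real line, the part of $\gra A_\ve$ in a
fixed disc has area of order $\sqrt\ve$ for the identity, but only of order
$\ve\log(1/\ve)$ for the normal cone operator of a half-line. This raises a
quantitative form of the question in \cite{BBY}. How close can an operator
come to being non-enlargeable, and which operators come closest?

Our main aim is to answer this question on $\RR^n$, with no regularity
assumption on $A$ (see Section~\ref{s:main}). Every operator splits into a
non-enlargeable factor and a factor whose enlargements have interior; we
call operators of the second kind \emph{reduced}. Put
\[
\Theta(A):=\sup_{R>0}\ \liminf_{\ve\downarrow0}\
\frac{\vol\{z\in\gra A_\ve\mid\|z\|\le R\}}{\ve^n\log^n(1/\ve)}.
\]
For a reduced operator on $\RR^n$, Theorem~\ref{t:main} shows that
$\Theta(A)$ is finite exactly when $\gra A$ is a finite union of skew
polyhedra. In that case $2^n(n!)^2\,\Theta(A)$ is an integer, the number of
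flags of the graph. Moreover, $\Theta(A)\ge1/n!$, with equality only for the
complementarity operator $N_{\RR^n_+}$ and its images under the natural
affine symmetries. These images include the optimality operators of linear
programs. Thus a condition on volume alone forces an arbitrary reduced
operator to be polyhedral.

The closest earlier results concern convex bodies. B\'ar\'any and Larman
\cite{BL} proved that the volume cut off by a floating body has the least
possible order for polytopes, and Sch\"utt \cite{Sch} expressed the
coefficient by the number of flags. Vernicos \cite{Ve} characterized
polytopes by the volume growth of their Hilbert geometry. Vernicos and
Walsh \cite{VW} found the corresponding flag formula and showed that the
simplex is extremal. Faifman, Vernicos and Walsh \cite{FVW} obtained the
flag formula in Funk geometry, which corresponds to the case of normal cone
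operators (see Example~\ref{e:normal}). These theorems are the model for
ours. However, a general monotone operator has no underlying convex body or
potential, and its enlargement is not convex. In Section~\ref{s:cells} we
build substitutes for the Macbeath regions of a convex body, and we count
them by a topological argument in the spirit of Gromov \cite{Gr}, Guth
\cite{Gu} and Papasoglu \cite{Pa}.

Our second aim is to bound enlargements from above (see
Section~\ref{s:upper}). In a fixed ball, a bound of order $\ve^{n/2}$
follows at once from Minty's parametrization; see \cite{CPT} for this
device in optimal transport. We show that
$\vol\big(\gra A_\ve\cap(U\times U')\big)\le
(4\sqrt\ve)^n\sqrt{\vol U\,\vol U'}$ for all sets $U,U'\subseteq\RR^n$ of
finite measure.

\section{Technical Preliminaries}

Let $n\ge1$ and $Z:=\RR^n\times\RR^n$, with Euclidean norm $\|\cdot\|$ and
closed unit ball $B_Z$. For $z=(x,x^*)$ and $w=(y,y^*)$ we set
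\[
[z,w]:=\scal{x}{y^*}+\scal{y}{x^*},\qquad
q(z):=\tfrac12[z,z]=\scal{x}{x^*}.
\]
A vector $e$ is \emph{null} if $q(e)=0$. On $Z$, orthogonal complements,
gradients, subdifferentials, conjugates and polars are all taken with
respect to $[\cdot,\cdot]$. Thus $h^*(w):=\sup_z([z,w]-h(z))$ and
$K^\circ:=\{w\mid[z,w]\le1\ \forall z\in K\}$. We write
$\pi(x,x^*):=x+x^*$ and note that
\begin{equation}\label{e:neg}
q(u)=-\tfrac12\|u\|^2\quad\text{whenever }\pi u=0.
\end{equation}

A Hilbert norm $|\cdot|$ on $Z$ is \emph{adapted} if it has an orthonormal
basis in which $[\cdot,\cdot]$ is diagonal with entries $\pm1$. Its closed
unit ball $B$ then satisfies $B^\circ=B$ and $\vol B=\vol B_Z$, and we have
$|[z,w]|\le|z|\,|w|$. The Euclidean norm is adapted.

If $e\ne0$ is null, then $e^\perp/\RR e$ with the induced form is a copy of
$\RR^{n-1}\times\RR^{n-1}$. Choose a null $e'$ with $[e,e']=1$ and write
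$z=w+te+se'$ with $w\in\{e,e'\}^\perp$. Then $s=[e,z]$, and Lebesgue
measure is $dw\,dt\,ds$.

Throughout, $A\colon\RR^n\To\RR^n$ is maximally monotone and $M:=\gra A$.
Its \emph{Fitzpatrick function} is
\[
F(z):=\sup_{m\in M}\big([z,m]-q(m)\big)=q(z)-\inf_{m\in M}q(z-m).
\]
The \emph{Fitzpatrick family} $\mathcal F_A$ consists of the lower
semicontinuous convex functions $h\ge q$ with $h=q$ on $M$. We call
$h\in\mathcal F_A$ \emph{admissible} if $h\le h^*$, and we put
\[
G:=h-q,\qquad T_\ve:=\{z\mid G(z)\le\ve\},\qquad
\Theta(A,h):=\sup_{R>0}\,\liminf_{\ve\downarrow0}
\frac{\vol(T_\ve\cap RB_Z)}{\ve^n\log^n(1/\ve)}.
\]
The function $F$ is admissible, as one sees by restricting the supremum in
$F^*$ to $M$. For $h=F$ we have $T_\ve=\gra A_\ve$ and
$\Theta(A,F)=\Theta(A)$. If $A=\partial f$, then
$h(x,x^*):=f(x)+f^*(x^*)$ is admissible and $T_\ve=\gra\partial_\ve f$.

A \emph{congruence} is a map $z\mapsto gz+z_0$ with $g$ linear and
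$q\circ g=q$. Congruences preserve volume and maximal monotonicity. Two
operators are \emph{congruent} if a congruence carries one graph onto the
other. Admissibility can be written as
$G(w)\le\sup_z(-q(z-w)-G(z))$, so it is preserved when $G$ is composed with
a congruence, or replaced by $\ve^{-1}G(\sqrt\ve\,\cdot)$.

We say that $A$ is \emph{reduced} if $M$ contains no line with a null
direction. We say that $A$ is \emph{piecewise skew} if $M$ is a finite
union of convex polyhedra, on each of which $q(z-z')=0$ for all $z,z'$.

Let $\Gamma\subseteq Z$ be a polyhedral convex cone. A \emph{flag} of
$\Gamma$ is a chain of faces $\{0\}=E_0\subset E_1\subset\dots\subset E_n$
with $\dim E_i=i$ and $q=0$ on $E_n$. Their number is $\fl(\Gamma)$; it is
zero if $\Gamma$ contains a line. If $A$ is piecewise skew and $m\in M$,
let $\Gamma_m$ be the convex cone generated by $(M-m)\cap\rho B_Z$ for
small $\rho>0$. The \emph{flag number} of $A$ is
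\[
\fl(A):=\sum_{m\in M}\fl(\Gamma_m).
\]

Unless stated otherwise, $c$ and $C$, with or without subscripts, are
positive constants that depend only on $n$.

\section{Auxiliary results}

We first record the known results on which the proofs rest.

\begin{fact}[Minty]\label{f:minty}\emph{(See \cite{Mi}.)}
For every $p\in\RR^n$ there is a unique $m(p)\in M$ with $\pi m(p)=p$, and
$p\mapsto m(p)$ is Lipschitz continuous.
\end{fact}

\begin{fact}[Fitzpatrick]\emph{(See \cite{Fi}.)}
The function $F$ is the least member of $\mathcal F_A$, and $F(z)=q(z)$ if
and only if $z\in M$.
\end{fact}

For a convex combination $z=\sum\lambda_iz_i$ and any $w\in Z$ we have
\begin{equation}\label{e:var}
\sum_i\lambda_iq(z_i-w)=q(z-w)+\tfrac12\sum_{i,j}\lambda_i\lambda_jq(z_i-z_j).
\end{equation}
Together with the convexity of $h$, this gives \eqref{e:transport} below.
Optimizing over $\lambda$ then gives \eqref{e:two}.

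\begin{fact}[Transportation formula]\emph{(See \cite{BS}.)}
Let $h\in\mathcal F_A$, $z,w\in\dom h$ and $\lambda\in[0,1]$. Then
\begin{gather}
0\le G(\lambda z+(1-\lambda)w)\le\lambda G(z)+(1-\lambda)G(w)
+\lambda(1-\lambda)q(z-w),\label{e:transport}\\
q(z-w)\ge-\big(\sqrt{G(z)}+\sqrt{G(w)}\big)^2\ge-2G(z)-2G(w).\label{e:two}
\end{gather}
\end{fact}

\begin{fact}[John]\label{f:john}\emph{(See \cite{Jo}.)}
For every convex body $D\subseteq\RR^k$ there are a point $z_0$ and an
ellipsoid $E$ centred at $0$ with $z_0+E\subseteq D\subseteq z_0+kE$. If
$D=-D$, one can have $E\subseteq D\subseteq\sqrt k\,E$.
\end{fact}

A supporting half-space of a convex set is \emph{tangent} if its boundary
is the only supporting hyperplane at some point of the set.

\begin{fact}\label{f:rock}\emph{(See \cite[Theorems 18.8 and 25.5]{Ro}.)}
A closed convex subset of $\RR^k$ with nonempty interior is the
intersection of its tangent half-spaces. A proper convex function on
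$\RR^k$ is differentiable on a dense subset of the interior of its domain.
\end{fact}

\begin{fact}[Karamata]\label{f:kar}\emph{(See \cite[Section XIII.5]{Fe}.)}
Let $\mu$ be a positive measure on $[0,\infty)$ and let $\gamma>0$. If
$\int e^{-ts}\,d\mu(s)\sim\gamma\,t^{-n}\log^nt$ as $t\to\infty$, then
$\mu([0,\ve])\sim(\gamma/n!)\,\ve^n\log^n(1/\ve)$ as $\ve\downarrow0$.
\end{fact}

The next lemma is a discrete form of Papasoglu's argument with minimal
separating sets \cite{Pa}.

\begin{lemma}\label{l:colour}
Let $r,k\ge1$ be integers. A graph with fewer than $\binom{r+k}{k}$
vertices can be coloured with $k$ colours so that every connected component
of a colour class lies in a ball of radius $r$ of the graph.
\end{lemma}

\begin{proof}
Write $B(x,j)$ and $S(x,j)$ for the balls and spheres of the graph. Let
$X_0$ be the set of all vertices. Given $X_i$, choose
$X_{i+1}\subseteq X_i$ of least cardinality such that every component of
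$X_i\setminus X_{i+1}$ lies in a ball of radius $r$. For $0\le j\le r$,
this property survives when $X_{i+1}\cap B(x,j)$ is replaced by
$X_i\cap S(x,j)$. Hence
\[
\#\big(X_{i+1}\cap B(x,j)\big)\le\#\big(X_i\cap S(x,j)\big).
\]
If $x\in X_k$, summation over the radii and induction on $l$ give
$\#(X_{k-l}\cap B(x,j))\ge\binom{j+l}{l}$ for $j\le r$. This is impossible
for $l=k$ and $j=r$. So $X_k=\varnothing$, and the sets
$X_i\setminus X_{i+1}$ with $0\le i<k$ are the required colour classes.
\end{proof}

The following lemma explains the restriction to reduced operators.

\begin{lemma}\label{l:split}
Let $h$ be admissible.
\begin{enumerate}
\item If $A$ is reduced, then $\dom h$ has nonempty interior. Otherwise
$\dom h$ lies in a hyperplane.
\item There are $r\in\{0,\dots,n\}$ and a reduced maximally monotone
operator $A'$ on $\RR^r$ such that $A$ is congruent to
$(x',x'')\mapsto A'x'\times\{0\}$ on $\RR^r\times\RR^{n-r}$. The operator
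$A$ is non-enlargeable if and only if $r=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $0\in M$, so that $h\ge F\ge0=h(0)$. Let
$L:=(\dom h)^\perp$.

(i): For $e\in L$ we have $h(e)\le h^*(e)=0$. Thus $e\in\dom h$, whence
$q(e)=0$ and $e\in M$. If $A$ is reduced, it follows that $L=\{0\}$, and so
$\dom h$ has interior. If instead $m+\RR e\subseteq M$ with $e\ne0$ null,
then $\inf_tq(z-m-te)$ is finite only when $[z-m,e]=0$.

(ii): Take $h=F$. We have seen that $L\subseteq L^\perp$. Both $F$ and $q$
are invariant under $L$ on $L^\perp$, and $F=\infty$ elsewhere. By Witt's
extension theorem we may assume that $L=\{((0,x''),0)\mid x''\in\RR^{n-r}\}$.
Then $A$ has the stated form, and $A'$ inherits maximality. The domain of
its Fitzpatrick function has interior, so $A'$ is reduced by (i). This
domain equals $\gra A'$ exactly when $r=0$.
\end{proof}

\section{The Geometry of an Enlargement}\label{s:cells}

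In this section $A$ is reduced and $h$ is admissible. Let
$H:=\RR^n\times(0,\infty)$. For $a=(p,\ve)\in H$ we call $\ve$ the
\emph{height} of $a$, and we set
\[
\Phi_a:=\{z\in T_\ve\mid\pi z=p\}.
\]
By \eqref{e:neg}, $G$ is convex on $\pi^{-1}(p)$. Since
$G(z)\ge-q(z-m(p))$, the set $\Phi_a$ is compact and convex, and
\begin{equation}\label{e:fibre}
m(p)\in\Phi_a\subseteq m(p)+\sqrt{2\ve}\,B_Z.
\end{equation}
The set $T_\ve$ may be extremely thin in the Euclidean norm. Our first
lemma shows that, near each $\Phi_a$, it is thick in a suitable adapted
norm.

\begin{lemma}[Cells]\label{l:cell}
There is $c_0\in(0,1]$, depending only on $n$, such that for every
$a=(p,\ve)\in H$ there are $w_a\in\Phi_a$ and an adapted norm $|\cdot|_a$
with
\[
\{z\mid|z-w_a|_a\le2c_0\sqrt\ve\}\subseteq T_\ve.
\]
\end{lemma}

\begin{proof}
After a translation and a dilation, $m(p)=0$ and $\ve=1$. Then
$h\ge0=h(0)$, and $K:=\{h\le1\}$ is a closed convex set with interior. It
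contains $\Phi_a$ by \eqref{e:neg}. We claim that
\begin{equation}\label{e:polar}
K^\circ\subseteq K.
\end{equation}
Let $w\in K^\circ$ and $z\in\dom h$. If $h(z)\le1$, then $[w,z]-h(z)\le1$.
If $h(z)>1$, then $z/h(z)\in K$, and so $[w,z]-h(z)\le0$. Hence
$h(w)\le h^*(w)\le1$, as claimed.

\emph{Step 1: the norm.} Consider the convex bodies $D$ such that
$\Phi_a\subseteq D\subseteq K$ and $|[z,z']|\le2$ for all $z,z'\in D$. One
of them is $K\cap\sqrt2B_Z$. For such a body put
$\widehat D:=\conv(D\cup-D)$, and choose an ellipsoid $E$ with
$E\subseteq\widehat D\subseteq\sqrt{2n}\,E$. Simultaneous diagonalization
gives an adapted norm $|\cdot|$, with unit ball $B$ and orthonormal basis
$(e_i)$ diagonalizing $[\cdot,\cdot]$, such that $E$ has semi-axes
$\delta_ie_i$. We have $\delta_i^2\le2$, and so
$\widehat D\subseteq2\sqrt n\,B$. In particular the numbers
$\vol\widehat D$ are bounded. Fix $D$ for which $\vol\widehat D$ is at
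least half of their supremum.

If $z\in K\cap n^{-1/2}B$, then $\conv(D\cup\{z\})$ belongs to the same
family. Therefore $\vol\conv(E\cup\{z\})\le C\vol E$, which forces
$z\in CE$. As $0\in K$, we obtain
\[
K\cap B\subseteq C_1E.
\]
Taking polars and using \eqref{e:polar}, we get
\[
\frac{e_i}{C_1\delta_i}\in(K\cap B)^\circ
=\overline{\conv}(K^\circ\cup B)\subseteq K+B.
\]
Choose $k\in K$ with $|k-e_i/(C_1\delta_i)|\le1$. If $C_1\delta_i\le1/3$,
then $k/|k|$ lies in $K\cap B$ and has $i$th coordinate at least $1/2$.
This contradicts $K\cap B\subseteq C_1E$. So $\delta_i>1/(3C_1)$ for all
$i$. Since $D-D\supseteq E$, Fact~\ref{f:john} yields a point $z_0$ with
\[
z_0+c_1B\subseteq D\subseteq K\cap2\sqrt n\,B.
\]

\emph{Step 2: the centre.} For $0\le\eta\le1/2$ set
\[
m_\eta:=m\Big(-\frac{\eta}{1-\eta}\,\pi z_0\Big),\qquad
w_\eta:=(1-\eta)m_\eta+\eta z_0.
\]
Then $\pi w_\eta=0$, so $q(w_\eta)\le0$. From
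$(1-\eta)m_\eta=w_\eta-\eta z_0$ we see that both $|m_\eta|$ and
$q(m_\eta)$ are at most $C(1+|w_\eta|)$. Also $G\le1+2n$ on $D$. For
$u\in c_1B$, \eqref{e:transport} now gives
\[
G(w_\eta+\eta u)\le\eta G(z_0+u)+\eta(1-\eta)q(m_\eta-z_0-u)
\le C_2\eta(1+|w_\eta|).
\]
Put $\Lambda:=2\sqrt n+1$ and
$\eta_0:=\min\{1/2,\,1/(C_2(1+\Lambda))\}$. If $|w_\eta|=\Lambda$ for some
$\eta\le\eta_0$, then $w_\eta\in\Phi_a\subseteq2\sqrt n\,B$, which is
absurd. The path $\eta\mapsto w_\eta$ is continuous and starts at $0$, so
$|w_{\eta_0}|<\Lambda$. Hence $G\le1$ on $w_{\eta_0}+\eta_0c_1B$, and we
take $w_a:=w_{\eta_0}$.
\end{proof}

We fix these objects and call
\[
B_a:=\{z\mid|z-w_a|_a<c_0\sqrt\ve\}
\]
the \emph{cell} of $a$. Its volume is $c\,\ve^n$. Let $w\in B_a$ and
$z\in\dom h$. Apply \eqref{e:two} to $z$ and $w+u$, where
$|u|_a\le c_0\sqrt\ve$, and maximize $[z-w,u]$ over $u$. The result is
\begin{equation}\label{e:key}
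c_0\sqrt\ve\,|z-w|_a\le q(z-w)+2G(z)+3\ve.
\end{equation}
The right side is at least $\ve$ by \eqref{e:two}. In view of
\eqref{e:neg}, a special case of \eqref{e:key} is
\begin{equation}\label{e:fib2}
|z-w_a|_a\le5c_0^{-1}\sqrt\ve\qquad(z\in\Phi_a).
\end{equation}
For $a=(p,\ve)$ and $a'=(p',\ve')$ define
\[
\Delta(a,a'):=\frac1{\sqrt{\ve\ve'}}
\Big(3\ve+3\ve'+\max_{z\in\Phi_a,\ z'\in\Phi_{a'}}q(z-z')\Big).
\]
The maximum is nonnegative, because $q(m(p)-m(p'))\ge0$. By \eqref{e:key},
\begin{equation}\label{e:delta}
q(z'-w_a)\le\sqrt{\ve\ve'}\,\Delta(a,a'),\qquad
|z'-w_a|_a\le c_0^{-1}\sqrt{\ve'}\,\Delta(a,a')\qquad(z'\in\Phi_{a'}).
\end{equation}

\begin{lemma}\label{l:metric}
There are $C_3,\kappa\ge1$, depending only on $n$, such that
$d(a,a'):=\log(C_3\Delta(a,a'))$ for $a\ne a'$, and $d(a,a):=0$, define a
metric on $H$ with the following properties. Topological terms refer to
the usual topology of $H$.
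\begin{enumerate}
\item\label{m:height} $d(a,a')\ge\frac12|\log(\ve/\ve')|$. If $p=p'$, then
$d(a,a')\le\frac12|\log(\ve/\ve')|+\kappa$.
\item\label{m:proper} Every $d$-ball is relatively compact in $H$.
\item\label{m:down} If $\ve\le\ve'$, then
$d((p,\ve),(p',\ve))\ge d((p,\ve'),(p',\ve'))$.
\item\label{m:open} $d(a,\cdot)\le\kappa$ on the open neighbourhood
$O_a:=\pi(B_a)\times(\ve/2,2\ve)$ of $a$.
\item\label{m:convex} Let $r\ge1$, and let $a$ be a convex combination of
points $a_i$ with $d(a_i,a_j)\le r$ for all $i,j$. Then
$d(a,a_i)\le\kappa r$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta':=\Delta(a,a')$ and $\Delta'':=\Delta(a,a'')$. For
$z'\in\Phi_{a'}$ and $z''\in\Phi_{a''}$, \eqref{e:delta} gives
\begin{align*}
q(z'-z'')&=q(z'-w_a)+q(z''-w_a)-[z'-w_a,z''-w_a]\\
&\le\sqrt{\ve\ve'}\,\Delta'+\sqrt{\ve\ve''}\,\Delta''
+c_0^{-2}\sqrt{\ve'\ve''}\,\Delta'\Delta''.
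\end{align*}
We also have $\ve'\le\sqrt{\ve\ve'}\,\Delta'$ and
$\sqrt\ve\le\sqrt{\ve'}\,\Delta'$, and likewise for $a''$. Hence
$\Delta(a',a'')\le C_3\Delta'\Delta''$, which is the triangle inequality
for $d$.

\ref{m:height}: This follows from the definition and \eqref{e:neg}.

\ref{m:proper}: Use \ref{m:height} for the heights and \eqref{e:delta} for
the first components.

\ref{m:down}: Put $\lambda:=\ve/\ve'$. Let $m(p)+u\in\Phi_{(p,\ve')}$ and
$m(p')+u'\in\Phi_{(p',\ve')}$. By convexity,
$m(p)+\lambda u\in\Phi_{(p,\ve)}$ and
$m(p')+\lambda u'\in\Phi_{(p',\ve)}$. With $k:=m(p)-m(p')$ and $v:=u-u'$,
the claim follows from
\[
q(k+\lambda v)-\lambda q(k+v)=(1-\lambda)q(k)-\lambda(1-\lambda)q(v)\ge0.
\]

\ref{m:open}: Let $a'\in O_a$ and choose $w\in B_a$ with $\pi w=p'$. For
$z'\in\Phi_{a'}$ we have $q(z'-w)\le0$, so $|z'-w|_a\le C\sqrt\ve$ by
\eqref{e:key}. Together with \eqref{e:fib2}, this gives
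$\Delta(a,a')\le C$.

\ref{m:convex}: Let $z\in\Phi_a$ and $y\in\dom h$. Expanding at $w_a$ and
using \eqref{e:key} and \eqref{e:fib2}, we find
$q(z-y)\le C(q(w_a-y)+2G(y)+3\ve)$. Two applications of this inequality
give, for every $a'\in H$,
\begin{equation}\label{e:centres}
\sqrt{\ve\ve'}\,\Delta(a,a')\le C\big(q(w_a-w_{a'})+3\ve+3\ve'\big).
\end{equation}
Now let $a=\sum\lambda_ia_i$ and $w_i:=w_{a_i}$. By \ref{m:height}, the
heights of the $a_i$ lie between $e^{-2r}\ve$ and $e^{2r}\ve$. Therefore
$q(w_i-w_j)\le e^{3r}\ve$. The point $z:=\sum\lambda_iw_i$ satisfies
$\pi z=p$, so $q(z-w_a)\le0$. By \eqref{e:var}, some index $i$ has
$q(w_i-w_a)\le e^{3r}\ve$. Then $\Delta(a,a_i)\le Ce^{4r}$ by
\eqref{e:centres}, and $d(a,a_j)\le5r+C$ for all $j$.
\end{proof}

For $a=(p,\ve)\in H$ and $R>0$ put
\[
T(a,R):=\{z\in T_\ve\mid d(a,(\pi z,\ve))\le R\}.
\]
The next estimate is the source of the factor $\log^n(1/\ve)$. It is
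essential that its constants do not depend on the operator.

\begin{proposition}[Growth]\label{p:growth}
There are $c_2,R_0>0$, depending only on $n$, such that for every
$a=(p,\ve)\in H$ and $R\ge R_0$, the set $T(a,R)$ contains an open set of
volume at least $c_2\,\ve^nR^n$.
\end{proposition}

\begin{proof}
Put $s:=R/5$, $a_0:=(p,e^{2s}\ve)$ and
$r:=\lfloor s/(100\kappa^2)\rfloor$. We take $R_0$ so large that $r\ge1$.
Let $\mathcal N$ be a maximal subset of $\{b\mid d(a_0,b)\le s\}$ whose
points are more than $5\kappa$ apart. It is finite by
Lemma~\ref{l:metric}\ref{m:proper} and \ref{m:open}. We claim that
\begin{equation}\label{e:count}
\#\mathcal N\ge\binom{r+n+1}{n+1}.
\end{equation}

Suppose not. For $b\in\mathcal N$ let $U_b$ be the union of the sets
$O_{b'}$ with $d(b,b')\le5\kappa$. These open sets cover
$\{d(a_0,\cdot)\le s\}$, and $d(b,\cdot)\le6\kappa$ on $U_b$. Join two
points of $\mathcal N$ by an edge when their sets $U_b$ meet. Colour this
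graph with $n+1$ colours as in Lemma~\ref{l:colour}. For each component of
a colour class take the union of its sets $U_b$, and call these unions
$W_1,\dots,W_l$. Each $W_j$ has $d$-diameter at most $36\kappa r$, and no
point belongs to more than $n+1$ of them. Finally, let $W_0$ be the union
of the sets $O_{b'}$ with $d(a_0,b')>s$. Then $d(a_0,\cdot)>s-\kappa$ on
$W_0$.

Choose $b_j\in W_j$ for $j\ge1$, and a continuous partition of unity
$(\varphi_j)_{0\le j\le l}$ on $H$ subordinate to the $W_j$. Define
\[
\psi\colon H\to H\colon b\mapsto\varphi_0(b)\,b+\sum_{j\ge1}\varphi_j(b)\,b_j.
\]
This map is continuous and equals the identity outside a compact set. As
$H$ is homeomorphic to $\RR^{n+1}$, Brouwer degree shows that $\psi$ is
onto. Lemma~\ref{l:metric}\ref{m:convex} gives
$d(b,\psi(b))\le72\kappa^2r$. So if $\psi(b)\in O_{a_0}$, then
\[
d(a_0,b)\le\kappa+72\kappa^2r<s-\kappa,
\]
and hence $\varphi_0(b)=0$. Thus every point of the open set
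$O_{a_0}\subseteq\RR^{n+1}$ is a convex combination of at most $n+1$ of the
points $b_j$. This is impossible, and \eqref{e:count} follows.

The heights of the points of $\mathcal N$ lie in $[\ve,e^{4s}\ve]$. By
\eqref{e:count}, at least $c\,s^n$ of them have heights in one interval
$[\ve',e\ve']$ with $\ve'\ge\ve$. Change the heights of these points to
$\ve'$. By Lemma~\ref{l:metric}\ref{m:height} they remain more than
$2\kappa$ apart. By Lemma~\ref{l:metric}\ref{m:down} the same holds after
their heights are lowered to $\ve$. The resulting points lie within
distance $4s+2\kappa$ of $a$. If $b$ is one of them and $z\in B_b$, then
$d(b,(\pi z,\ve))\le\kappa$. Their cells are therefore pairwise disjoint
and contained in $T(a,R)$.
\end{proof}

To locate the sets $T(a,R)$ we use, for $y\in\dom F$, the function
\[
\ell_y(z):=q(z)-[y,z]+F(y)=q(z-y)+(F-q)(y).
\]
Its infimum over $M$ is $0$.

\begin{lemma}\label{l:harnack}
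Let $y\in\dom F$ and $\rho>0$. There is $C'$, depending on $A$, $y$ and
$\rho$, such that for $0<\ve\le1$, $\|p\|\le\rho$ and $p'\in\RR^n$,
\[
\ell_y(m(p'))\le C'\,e^{d((p,\ve),(p',\ve))}\big(\ell_y(m(p))+\sqrt\ve\big).
\]
\end{lemma}

\begin{proof}
Assume that $p\ne p'$, and put $a:=(p,\ve)$ and $a':=(p',\ve)$. By
\eqref{e:two} for $F$, there is $\gamma>0$, independent of $\ve$, such that
$\ell:=\ell_y+\gamma\sqrt\ve$ is nonnegative on $T_\ve$. We have
\[
\ell(w_a+u)=\ell(w_a)+[w_a-y,u]+q(u).
\]
Nonnegativity on $B_a$ gives $c_0\sqrt\ve\,|w_a-y|_a\le\ell(w_a)+\ve$.
Taking $u=m(p')-w_a$ and using \eqref{e:delta}, we obtain
$\ell(m(p'))\le C\Delta(a,a')(\ell(w_a)+\ve)$. Finally,
$\ell(w_a)\le\ell_y(m(p))+O(\sqrt\ve)$ by \eqref{e:fibre}, uniformly for
$\|p\|\le\rho$.
\end{proof}

\section{Operators with the Smallest Enlargements}\label{s:main}

\subsection{Small volume forces polyhedrality}

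In this subsection $A$ is reduced. Let $V$ be the set of gradients of $F$
at its points of differentiability in $\inte\dom F$. It is nonempty by
Lemma~\ref{l:split} and Fact~\ref{f:rock}.

\begin{lemma}\label{l:vert}
Put $D:=\dom F$.
\begin{enumerate}
\item\label{v:1} Let $v=\nabla F(y)\in V$. Then $v\in M$ and
$\ell_y(v)=0$, and every sequence $(m_k)$ in $M$ with $\ell_y(m_k)\to0$
converges to $v$.
\item\label{v:2} If $V$ is finite, then $D$ is closed and
$F=\max_{v\in V}([v,\cdot]-q(v))$ on $D$.
\item\label{v:3} Let $V$ be finite and let $\{[e,\cdot]\le\beta\}$ be a
tangent half-space of $D$. Then $e$ is null, and $m+\RR_+e\subseteq M$
whenever $m\in M$ and $[e,m]=\beta$. Moreover, there are $v\in V$ and
$y\in D$ with $[e,v]=[e,y]=\beta$ and $\ell_y(v)=0$, such that $y$ lies in
the interior of every other tangent half-space.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{v:1}: For $u\in Z$ and $t>0$, the definition of $F$ gives
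\[
t[u,m_k]\le F(y+tu)-F(y)+\ell_y(m_k).
\]
Let $k\to\infty$ and then $t\downarrow0$. We get
$\limsup[u,m_k]\le[u,v]$ for all $u$, so $m_k\to v$. Such sequences exist
and $M$ is closed, which gives the other assertions.

\ref{v:2}: The function $F$ dominates the stated maximum. By \ref{v:1} they
agree on a dense subset of $\overline D$. By lower semicontinuity they
agree on all of $\overline D$.

\ref{v:3}: For $m\in M$ and $t\ge0$ we have
\begin{equation}\label{e:ray}
F(m+te)\le F^*(m+te)\le F^*(m)+t\beta\le q(m)+t\beta.
\end{equation}
So $e$ is a recession direction of $D$, and in particular $[e,e]\le0$.

Let $y_0\in D$ be a point at which the half-space is tangent, and let
$y_k\to y_0$ with $y_k\notin D$. Choose $m_k\in M$ with
$[y_k,m_k]-q(m_k)\ge k$. Then $\|m_k\|\to\infty$, and we may assume that
$m_k/\|m_k\|\to\bar e$. For $z\in D$ we have $[z-y_k,m_k]\le F(z)-k$,
whence $[z-y_0,\bar e]\le0$. So $\bar e$ is a positive multiple of $e$.
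Since $q(m_k-m_1)\ge0$, we get $q(e)\ge0$. Thus $e$ is null. If
$[e,m]=\beta$, the right side of \eqref{e:ray} equals $q(m+te)$, and so
$m+te\in M$.

By \ref{v:2}, for all $t\ge0$,
\[
0\le(F-q)(y_0+te)=\max_{v\in V}\big(-q(y_0-v)+t([e,v]-\beta)\big).
\]
Since $[e,v]\le\beta$ on $V$, for large $t$ the maximum is attained at some
$v$ with $[e,v]=\beta$. Put $y:=y_0+te$; then $\ell_y(v)=0$. For any other
tangent half-space $\{[e',\cdot]\le\beta'\}$ we have $[e',e]\le0$, and
therefore $[e',y]\le[e',y_0]<\beta'$.
\end{proof}

\begin{proposition}\label{p:poly}
Let $A$ be reduced and $h$ admissible. If $\Theta(A,h)<\infty$, then $F$ is
a polyhedral convex function.
\end{proposition}

\begin{proof}
Put $R_\ve:=\frac1{10}\log(1/\ve)$ and fix an integer
$k>10^n\Theta(A,h)/c_2$. By Proposition~\ref{p:growth}, there cannot exist,
for all small $\ve$, points $a_1,\dots,a_k$ of height $\ve$ whose sets
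$T(a_i,R_\ve)$ are disjoint and lie in a fixed ball.

Suppose that $V$ contains $k$ distinct points $v_i=\nabla F(y_i)$, and put
$a_i:=(\pi v_i,\ve)$. For $z\in T(a_i,R_\ve)$, Lemma~\ref{l:harnack} gives
$\ell_{y_i}(m(\pi z))=O(\ve^{1/2-1/10})$. By
Lemma~\ref{l:vert}\ref{v:1} and \eqref{e:fibre}, the set $T(a_i,R_\ve)$
shrinks to $v_i$ as $\ve\downarrow0$. This is the situation just excluded.
Hence $V$ is finite.

Suppose next that $\dom F$ has infinitely many tangent half-spaces. Then
$k$ of them, say $\{[e_i,\cdot]\le\beta_i\}$, share the same point $v$ in
Lemma~\ref{l:vert}\ref{v:3}. Let $y_i$ be the corresponding points of
$\dom F$. For $t\ge0$ we have $v+te_j\in M$ and
\[
\ell_{y_i}(v+te_j)=t\,(\beta_j-[e_j,y_i]).
\]
The last factor is zero for $j=i$ and positive for $j\ne i$. Put
$a_i:=(\pi(v+\ve^{1/4}e_i),\ve)$. Lemma~\ref{l:harnack} for $y_i$ gives
\[
d(a_i,a_j)\ge\tfrac14\log(1/\ve)-O(1)>2R_\ve\qquad(i\ne j)
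\]
for small $\ve$, so the sets $T(a_i,R_\ve)$ are disjoint. Write
$v=\nabla F(y)$. Lemma~\ref{l:harnack} for $y$ gives
$\ell_y(m(\pi z))=O(\ve^{1/4-1/10})$ on these sets, so they all shrink to
$v$. This too is excluded.

By Fact~\ref{f:rock}, $\dom F$ is a polyhedron. Now apply
Lemma~\ref{l:vert}\ref{v:2}.
\end{proof}

\subsection{The volume of a corner}

A \emph{corner} in $Z$ is a polyhedral convex cone $K$ with nonempty
interior such that $q\le0$ on $K$ and $K^\circ$ is generated by finitely
many null vectors of $K$. In particular $K^\circ\subseteq K$. Let
$\mathcal E(K)$ contain one generator of each extreme ray of $K^\circ$.
These vectors are null, and the facets of $K$ are the sets $K\cap e^\perp$
with $e\in\mathcal E(K)$. We write $K_e$ for the image of $K\cap e^\perp$
in $e^\perp/\RR e$. To start inductions we allow $n=0$; the only corner is
then $\{0\}$, which has one flag and volume one.

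\begin{lemma}\label{l:corner}
Let $K$ be a corner in $Z$.
\begin{enumerate}
\item\label{c:1} For $e\in\mathcal E(K)$, the cone $K_e$ is a corner, and
$K_e^\circ$ is the image of $K^\circ\cap e^\perp$.
\item\label{c:2} $K^\circ$ has nonempty interior, and
$K^\circ\cap e^\perp$ is a facet of $K^\circ$ for each $e\in\mathcal E(K)$.
\item\label{c:3} $\fl(K^\circ)=\sum_{e\in\mathcal E(K)}\fl(K_e^\circ)\ge2^nn!$.
Equality holds if and only if a linear congruence maps $K$ onto
$\RR^n_+\times\RR^n_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{c:1}: The cone $K_e$ has interior and $q\le0$ on it. The polar of
$K\cap e^\perp$ in $Z$ is $K^\circ+\RR e$, so $K_e^\circ$ is the image of
$K^\circ\cap e^\perp$. As $[e,\cdot]\le0$ on $K^\circ$, the latter cone is
generated by $\mathcal E(K)\cap e^\perp$. These generators are null vectors
of $K\cap e^\perp$.

\ref{c:2}: We show by induction that $K$ contains no line. Since $q$ takes
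positive values, $K\ne Z$, and we can pick $e\in\mathcal E(K)$. If
$\pm u\in K$, then $u\in e^\perp$, and the induction hypothesis for $K_e$
gives $u\in\RR e$. So $u$ is null, and $q(z)+t[u,z]=q(z+tu)\le0$ for all
$z\in K$ and $t\in\RR$. Thus $u\in K^\perp=\{0\}$. It follows that
$K^\circ$ has interior. So does each $K_e^\circ$, and \ref{c:1} gives the
second assertion.

\ref{c:3}: Every face in a flag of $K^\circ$ with $E_1=\RR_+e$ lies in
$e^\perp$. By \ref{c:1}, such flags correspond to the flags of $K_e^\circ$.
This proves the identity. By \ref{c:2} we have $\#\mathcal E(K)\ge2n$, and
the inequality follows by induction.

If equality holds, then $\mathcal E(K)$ is a basis of $Z$ and each
$K_e^\circ$ has exactly $2n-2$ extreme rays. So each member of
$\mathcal E(K)$ is orthogonal to all members but one. After scaling, the
basis splits into $n$ mutually orthogonal pairs $e_i,e_i'$ of null vectors
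with $[e_i,e_i']=-1$. Let $(b_i)$ be the standard basis of $\RR^n$. The
congruence $e_i\mapsto(b_i,0)$, $e_i'\mapsto(0,-b_i)$ maps $K^\circ$, and
hence $K$, onto the self-polar cone $\RR^n_+\times\RR^n_-$. Conversely,
this cone has $2^nn!$ flags.
\end{proof}

\begin{lemma}\label{l:volume}
Let $K$ be a corner in $Z$, let $\Gamma$ be either $K$ or $K^\circ$, and let
$\rho>0$. Then, as $\ve\downarrow0$,
\[
\vol\{z\in\Gamma\mid\|z\|\le\rho,\ -q(z)\le\ve\}
\sim\frac{\fl(K^\circ)}{2^n(n!)^2}\,\ve^n\log^n(1/\ve).
\]
\end{lemma}

\begin{proof}
We first prove by induction on $n$ that
\begin{equation}\label{e:laplace}
I_\Gamma(\delta):=\int_\Gamma e^{q(z)-\delta\|z\|}\,dz
\sim\frac{\fl(K^\circ)}{n!}\log^n(1/\delta)\qquad(\delta\downarrow0).
\end{equation}
This is trivial for $n=0$. By monotonicity in $\delta$, the statement is
unchanged if $\|z\|$ is replaced by a measurable function that lies between
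two positive multiples of $\|z\|$ on $\Gamma$.

Fix $\xi\in\inte K^\circ$. Then $-[\xi,z]$ is such a function, so it
suffices to study
\[
J_\Gamma(\delta):=\int_\Gamma e^{q(z+\delta\xi)}\,dz
=e^{\delta^2q(\xi)}\int_\Gamma e^{q(z)+\delta[\xi,z]}\,dz.
\]
The derivative of the first integrand in $\delta$ is its derivative in $z$
along $\xi$. By the divergence theorem, $J_\Gamma'(\delta)$ is the sum of
the outward fluxes of $e^{q(z+\delta\xi)}\xi$ through the facets of
$\Gamma$. All these fluxes are nonpositive, since $\xi\in\Gamma$.

Consider the facet $\Gamma\cap u^\perp$ with $u\in\mathcal E(K)$. Its image
$\Gamma'$ in $u^\perp/\RR u$ is $K_u$ or $K_u^\circ$. As $u\in\Gamma$ and
$\Gamma$ contains no line, the points of the facet over $w\in\Gamma'$ form
a ray $z(w)+\RR_+u$. On this ray $q$ has the constant value $q(w)$. By
polyhedrality, $-[\xi,z(w)]$ lies between two positive multiples of
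$\|w\|$. The flux through the facet is
\[
e^{\delta^2q(\xi)}[u,\xi]\int_{\Gamma'}\int_0^\infty
e^{q(w)+\delta[\xi,z(w)]+\delta t[\xi,u]}\,dt\,dw
=-\frac{e^{\delta^2q(\xi)}}{\delta}\int_{\Gamma'}e^{q(w)+\delta[\xi,z(w)]}\,dw.
\]
By induction, the last integral is asymptotic to
$\fl(K_u^\circ)\log^{n-1}(1/\delta)/(n-1)!$. For $\Gamma=K$ there are no
other facets, and Lemma~\ref{l:corner}\ref{c:3} gives
\[
-\delta J_K'(\delta)\sim\frac{\fl(K^\circ)}{(n-1)!}\log^{n-1}(1/\delta).
\]
Integration yields \eqref{e:laplace} for $K$. For $\Gamma=K^\circ$ any
further facets can only increase $-\delta J_\Gamma'(\delta)$. This gives
the lower bound in \eqref{e:laplace}, and the upper bound follows from
$K^\circ\subseteq K$.

Now put $\theta:=\fl(K^\circ)/(2^n(n!)^2)$, and for $s>0$ let
\[
U_s(\ve):=\int_{\Gamma\cap\{-q\le\ve\}}e^{-s\|z\|}\,dz.
\]
By scaling, $\int_\Gamma e^{tq(z)-s\|z\|}\,dz=t^{-n}I_\Gamma(s/\sqrt t)$.
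So \eqref{e:laplace} and Fact~\ref{f:kar} give
$U_s(\ve)\sim\theta\,\ve^n\log^n(1/\ve)$ for every $s>0$. The volume in the
statement is at most $e^{s\rho}U_s(\ve)$. For $s>1$ it is at least
$U_s(\ve)-e^{-(s-1)\rho}U_1(\ve)$. Divide by $\ve^n\log^n(1/\ve)$ and let
$\ve\downarrow0$. Then let $s\downarrow0$ in the first bound and
$s\to\infty$ in the second.
\end{proof}

\subsection{The characterization}

We now combine the two preceding subsections.

\begin{theorem}[Smallest enlargements]\label{t:main}
Let $A\colon\RR^n\To\RR^n$ be maximally monotone and reduced, and let
$h\in\mathcal F_A$ be admissible (for instance, $h=F$). Then the following
hold.
\begin{enumerate}
\item\label{t:1} $\Theta(A,h)<\infty$ if and only if $A$ is piecewise skew.
\item\label{t:2} If $A$ is piecewise skew, then $\fl(A)$ is finite and, for
all sufficiently large $R$,
\[
\lim_{\ve\downarrow0}\frac{\vol(T_\ve\cap RB_Z)}{\ve^n\log^n(1/\ve)}
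=\frac{\fl(A)}{2^n(n!)^2}.
\]
\item\label{t:3} $\Theta(A,h)\ge1/n!$, with equality if and only if $A$ is
congruent to $N_{\RR^n_+}$.
\end{enumerate}
In particular, $\Theta(A,h)=\Theta(A)$ for every admissible $h$.
\end{theorem}

\begin{proof}
If $A$ is piecewise skew, then $q$ is affine on each piece of $M$, and so
$F$ is polyhedral. If $\Theta(A,h)<\infty$, then $F$ is polyhedral by
Proposition~\ref{p:poly}. We may therefore assume that $F$ is polyhedral.
Then $V$ is finite and Lemma~\ref{l:vert} applies. Let
$\{[e_j,\cdot]\le\beta_j\}$ be the tangent half-spaces of $D:=\dom F$, one
for each facet.

\emph{Step 1: the corners.} For $m\in M$ put
\[
\mathcal U_m:=\{v-m\mid v\in V\setminus\{m\},\ q(v-m)=0\}
\cup\{e_j\mid[e_j,m]=\beta_j\}.
\]
Each $u\in\mathcal U_m$ is null, and $m+tu\in M$ for $0\le t\le1$. This
follows from \eqref{e:transport} and Lemma~\ref{l:vert}\ref{v:3}. For
$v\in V$ let
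\[
D_v:=\{z\in D\mid F(z)=[v,z]-q(v)\},\qquad K_v:=\cone(D_v-v).
\]
The sets $D_v$ are polyhedra with interior, and they cover $D$. We have
\begin{equation}\label{e:local}
(F-q)(z)=-q(z-v)\qquad(z\in D_v),
\end{equation}
and a point $m\in M$ lies in $D_v$ exactly when $q(m-v)=0$. Hence
$v\in D_v$, $q\le0$ on $K_v$, and $\mathcal U_v\subseteq K_v$. The
inequalities defining $D_v$ that are active at $v$ have the members of
$\mathcal U_v$ as their normals. So $K_v^\circ=\cone\mathcal U_v$, and
$K_v$ is a corner.

\emph{Step 2: $A$ is piecewise skew.} Let $u\in K_v$ be null. Since
$q(u+tz)\le0$ for $z\in K_v$ and $t>0$, we have $u\in K_v^\circ$. Write $u$
as a combination of members of $\mathcal U_v$ with positive coefficients.
All products $[\cdot,\cdot]$ of these members are nonpositive, so
$q(u)=0$ forces them to vanish. Thus the null vectors of $K_v$ form a
finite union of polyhedral cones on which $[\cdot,\cdot]$ vanishes.
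Consequently each set $M\cap D_v$ is a finite union of polyhedra of the
required kind.

\emph{Step 3: the flags.} Every $m\in M$ satisfies $m\in\partial F(m)$, and
\[
\partial F(m)=\conv\{v\in V\mid q(v-m)=0\}+\cone\{e_j\mid[e_j,m]=\beta_j\}.
\]
For $m'\in M$ near $m$ we get
$m'\in\partial F(m')\subseteq\partial F(m)\subseteq m+\cone\mathcal U_m$.
Together with Step~1 this shows that $\Gamma_m=\cone\mathcal U_m$. If
$m\notin V$, the relation $m\in\partial F(m)$ expresses $0$ as a nontrivial
nonnegative combination of members of $\mathcal U_m$. Then $\Gamma_m$
contains a line and has no flags. Therefore
\begin{equation}\label{e:flags}
\fl(A)=\sum_{v\in V}\fl(K_v^\circ).
\end{equation}

\emph{Step 4: the volume.} Let $R>\max_{v\in V}\|v\|$. Since $h\ge F$,
\eqref{e:local} gives
\[
T_\ve\cap RB_Z\subseteq\bigcup_{v\in V}
\big(v+\{u\in K_v\mid\|u\|\le2R,\ -q(u)\le\ve\}\big).
\]
If $u\in K_v^\circ$ is small, then $v+u$ is a convex combination of $v$ and
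points of $v+\mathcal U_v$. At all these points $h$ agrees with the affine
function $[v,\cdot]-q(v)$. By convexity, $G(v+u)\le-q(u)$. So for a small
fixed $\rho>0$, the set $T_\ve\cap RB_Z$ contains the disjoint sets
\[
v+\{u\in K_v^\circ\mid\|u\|\le\rho,\ -q(u)\le\ve\}\qquad(v\in V).
\]
Lemma~\ref{l:volume} and \eqref{e:flags} now give \ref{t:2}. With Step~2,
this also proves \ref{t:1}.

\emph{Step 5: the extremal case.} The inequality in \ref{t:3} follows from
\eqref{e:flags} and Lemma~\ref{l:corner}\ref{c:3}. If equality holds, then
$V$ is a single point $v$ and $K_v$ is congruent to
$\RR^n_+\times\RR^n_-$. By Lemma~\ref{l:vert}\ref{v:3}, every facet of $D$
contains $v$. Thus $D=v+K_v$ and $M=v+\{u\in K_v\mid q(u)=0\}$. This set is
congruent to
\[
\{(x,x^*)\in\RR^n_+\times\RR^n_-\mid\scal{x}{x^*}=0\}=\gra N_{\RR^n_+}.
\]
Conversely, $\fl(N_{\RR^n_+})=2^nn!$, and congruences preserve flag
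numbers.
\end{proof}

For convex functions the theorem reads as follows.

\begin{corollary}[The $\ve$-subdifferential]\label{c:sub}
Let $f$ be a proper lower semicontinuous convex function on $\RR^n$ such
that $\dom f$ and $\dom f^*$ have nonempty interior. Then
\[
\sup_{R>0}\,\liminf_{\ve\downarrow0}
\frac{\vol(\gra\partial_\ve f\cap RB_Z)}{\ve^n\log^n(1/\ve)}
=\Theta(\partial f)\ge\frac1{n!},
\]
and this number is finite if and only if $f$ is polyhedral.
\end{corollary}

\begin{proof}
Take $h(x,x^*):=f(x)+f^*(x^*)$. By Lemma~\ref{l:split}, $\partial f$ is
reduced. It remains to see that $\partial f$ is piecewise skew exactly when
$f$ is polyhedral.

``$\Rightarrow$'': If $(x,x^*)$ and $(y,y^*)$ lie in one piece, the two
subgradient inequalities add up to an equality. So
$f(y)=f(x)+\scal{y-x}{x^*}$. Thus $\dom\partial f$ is a finite union of
polyhedra on which $f$ is affine. Being closed and dense in $\dom f$, it
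equals $\dom f$. A piecewise affine convex function is polyhedral
\cite[Theorem~2.49]{RW}.

``$\Leftarrow$'': The graph of $\partial f$ is a finite union of products of
polyhedra. On a product contained in a monotone set we have $q(z-z')=0$,
since the second components can be exchanged.
\end{proof}

\subsection{Examples and remarks}

\begin{example}[Linear programming]
Let $S$ be a skew $n\times n$ matrix and $b\in\RR^n$. The map
$(x,x^*)\mapsto(x,x^*+Sx+b)$ is a congruence, so the operator
$x\mapsto Sx+b+N_{\RR^n_+}(x)$ attains the minimum $\Theta=1/n!$. The
primal-dual optimality operator of a linear program with inequality
constraints and nonnegative variables has this form.
\end{example}

\begin{example}[Normal cones]\label{e:normal}
Let $P\subseteq\RR^n$ be a convex body. By Corollary~\ref{c:sub},
$\Theta(N_P)$ is finite if and only if $P$ is a polytope. In that case
flags occur only at the points $m=(x,0)$ with $x$ a vertex, and $\Gamma_m$
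is the product of the tangent and normal cones at $x$. A flag of
$\Gamma_m$ amounts to a maximal chain of faces of $P$ through $x$, together
with a choice, at each of the $n$ steps, of the factor that grows. Hence
\[
\Theta(N_P)=\frac{\#\{\text{maximal chains of faces of }P\}}{(n!)^2}.
\]
By \cite[Section~4.1]{BBY}, $(N_P)_\ve(x)$ is $\ve$ times the usual polar
of $P-x$. The volume of this polar is, up to a constant, the
Holmes--Thompson density of the Funk metric of $P$. The value above agrees
with the growth coefficient of Funk balls found in \cite{FVW}.
\end{example}

\begin{example}[Foldings]
The reflected resolvent $x+x^*\mapsto x-x^*$, for $(x,x^*)\in M$, is
nonexpansive, and every nonexpansive self-map of $\RR^n$ arises in this
way. Since $4q(x,x^*)=\|x+x^*\|^2-\|x-x^*\|^2$, the piecewise skew
operators correspond to the maps that are isometric on each of finitely
many polyhedra covering $\RR^n$. The extremal operator $N_{\RR^n_+}$
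corresponds to the folding $p\mapsto(|p_1|,\dots,|p_n|)$.
\end{example}

\section{The Largest Enlargements}\label{s:upper}

We turn to the opposite estimate. Here $A$ need not be reduced. The proof
exchanges one variable at a time, in the manner of Knothe's triangular
rearrangement \cite{Kn}.

\begin{theorem}\label{t:upper}
Let $A\colon\RR^n\To\RR^n$ be maximally monotone and $\ve>0$. Then for all
nonnegative $f,g\in L^2(\RR^n)$,
\[
\iint_{\gra A_\ve}f(x)\,g(y)\,dx\,dy\le(4\sqrt\ve)^n\,\|f\|_2\,\|g\|_2.
\]
\end{theorem}

\begin{proof}
By \eqref{e:two}, it suffices to prove the bound with $\gra A_\ve$ replaced
by any compact set $S$ on which $q(z-z')\ge-4\ve$.

\emph{Case 1: $n=1$.} By density we may assume that $f$ and $g$ are
continuous, positive and of norm one. Let $X,Y\colon(0,1)\to\RR$ be the
inverse distribution functions of $f^2$ and $g^2$. The integral equals
\[
\iint_{(X(u),Y(v))\in S}\sqrt{X'(u)Y'(v)}\,du\,dv.
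\]
Fix $\sigma\in(0,2)$. If there is a $u$ with $(X(u),Y(\sigma-u))\in S$, let
$u_1$ and $u_2$ be the least and the greatest one. By the Cauchy--Schwarz
inequality,
\begin{multline*}
\int_{u_1}^{u_2}\sqrt{X'(u)Y'(\sigma-u)}\,du\\
\le\sqrt{\big(X(u_2)-X(u_1)\big)\big(Y(\sigma-u_1)-Y(\sigma-u_2)\big)}
\le2\sqrt\ve.
\end{multline*}
Integration over $\sigma$ gives the bound $4\sqrt\ve$.

\emph{Case 2: $n\ge2$.} Let $S_i$ be the projection of $S$ onto the
coordinates $(y_{\le i},x_{\ge i})$. If two points of $S$ have the same
$y_{<i}$ and the same $x_{>i}$, then
$q(z-z')=(x_i-x_i')(y_i-y_i')$. So Case~1 applies to every section of $S_i$
in the variables $(x_i,y_i)$. By Fubini's theorem, the operator
\[
(P_i\phi)(y_{\le i},x_{>i}):=\int_\RR\mathbf 1_{S_i}(y_{\le i},x_{\ge i})\,
\phi(y_{<i},x_{\ge i})\,dx_i
\]
has norm at most $4\sqrt\ve$ on $L^2(\RR^n)$. The composition
$P_n\cdots P_1$ has kernel $\prod_i\mathbf 1_{S_i}\ge\mathbf 1_S$, and the
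result follows.
\end{proof}

\begin{example}[Identity]
For the identity, $A_\ve(x)$ is the ball of radius $2\sqrt\ve$ about $x$
\cite[Section~4.2]{BBY}. The best constant for this operator is the volume
of that ball. So the exponent $n/2$ in Theorem~\ref{t:upper} is optimal,
and for $n=1$ so is the constant. We do not determine the best constant for
$n\ge2$.
\end{example}

The two estimates together cover every enlargeable operator on $\RR^n$.

\begin{corollary}
Let $A\colon\RR^n\To\RR^n$ be maximally monotone and enlargeable, and let
$r\ge1$ be as in Lemma~\ref{l:split}. Then $\gra A_\ve$ lies in an affine
subspace of dimension $n+r$. For every sufficiently large $R$ there are
$c',C'>0$, depending on $A$ and $R$, such that for all small $\ve>0$,
\[
c'\,\ve^r\log^r(1/\ve)\le\vol_{n+r}(\gra A_\ve\cap RB_Z)\le C'\,\ve^{r/2}.
\]
\end{corollary}

\begin{proof}
After a congruence and a reordering of coordinates,
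$\gra A_\ve=\gra A'_\ve\times\RR^{n-r}\times\{0\}$. Apply
Theorem~\ref{t:main}\ref{t:3} and Theorem~\ref{t:upper} to $A'$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BL} I. B\'ar\'any and D.G. Larman, Convex bodies, economic cap
coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.

\bibitem{BBY} J.M. Borwein, R.S. Burachik and L. Yao, Monotone operators
without enlargements, arXiv:1110.3102 (2011).

\bibitem{BR} A. Br{\o}ndsted and R.T. Rockafellar, On the
subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16
(1965), 605--611.

\bibitem{BI} R.S. Burachik and A.N. Iusem, On non-enlargeable and fully
enlargeable monotone operators, \emph{J. Convex Anal.} 13 (2006), 603--622.

\bibitem{BIS} R.S. Burachik, A.N. Iusem and B.F. Svaiter, Enlargement of
monotone operators with applications to variational inequalities,
\emph{Set-Valued Anal.} 5 (1997), 159--180.

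\bibitem{BS} R.S. Burachik and B.F. Svaiter, Maximal monotone operators,
convex functions and a special family of enlargements, \emph{Set-Valued
Anal.} 10 (2002), 297--316.

\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini, Convergence rate of
general entropic optimal transport costs, \emph{Calc. Var. Partial
Differential Equations} 62 (2023), Paper 116.

\bibitem{FVW} D. Faifman, C. Vernicos and C. Walsh, Volume growth of Funk
geometry and the flags of polytopes, arXiv:2306.09268 (2023).

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{Fi} S. Fitzpatrick, Representing monotone operators by convex
functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988),
59--65.

\bibitem{Gr} M. Gromov, Filling Riemannian manifolds, \emph{J. Differential
Geom.} 18 (1983), 1--147.

\bibitem{Gu} L. Guth, Volumes of balls in Riemannian manifolds and Uryson
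width, \emph{J. Topol. Anal.} 9 (2017), 195--219.

\bibitem{Jo} F. John, Extremum problems with inequalities as subsidiary
conditions, in \emph{Studies and Essays Presented to R. Courant},
Interscience, 1948, 187--204.

\bibitem{Kn} H. Knothe, Contributions to the theory of convex bodies,
\emph{Michigan Math. J.} 4 (1957), 39--52.

\bibitem{Mi} G.J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Pa} P. Papasoglu, Uryson width and volume, \emph{Geom. Funct.
Anal.} 30 (2020), 574--587.

\bibitem{Ro} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{RW} R.T. Rockafellar and R.J-B Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{Sch} C. Sch\"utt, The convex floating body and polyhedral
approximation, \emph{Israel J. Math.} 73 (1991), 65--77.

\bibitem{Sv} B.F. Svaiter, Non-enlargeable operators and self-cancelling
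operators, \emph{J. Convex Anal.} 17 (2010), 309--320.

\bibitem{Ve} C. Vernicos, Asymptotic volume in Hilbert geometries,
\emph{Indiana Univ. Math. J.} 62 (2013), 1431--1441.

\bibitem{VW} C. Vernicos and C. Walsh, Flag-approximability of convex
bodies and volume growth of Hilbert geometries, \emph{Ann. Sci. \'Ec. Norm.
Sup\'er.} 54 (2021), 1297--1314.

\end{thebibliography}

\end{document}
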